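\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Opportunistic Rank Projection with Hard Thresholding for Robust PCA:
Linear Rank and a Constant Fraction of Randomly Located Outliers
in Well-Conditioned Spread Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust principal component analysis is often solved by alternating hard thresholding with a truncated singular value decomposition. Known recovery guarantees for such methods tolerate only an $O(1/r)$ fraction of outliers, where $r$ is the rank. We remove this dependence on the rank for a safeguarded version of the method. We assume that the rank is known, that the row and column spaces are spread (they contain no nearly sparse vector), that a mild entrywise coherence bound holds, and that the outliers lie in a random set. Their values are unbounded and may be chosen after that set and the matrix are revealed. For $n\times n$ matrices with independent uniformly random singular vectors and bounded condition number, recovery is exact with high probability for rank up to $cn$ and an outlier fraction $c$, where $c>0$ is an absolute constant. The error bound halves at each iteration, and arbitrary dense noise is amplified by a constant factor in the Frobenius norm. For arbitrary condition numbers, the rank, the fraction and the noise bound each lose only a power of $\log\log n$. A randomized implementation takes $O(n^3\log^4n)$ arithmetic operations per iteration.
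\end{abstract}

\noindent\textbf{Keywords:} Robust principal component analysis; Nonconvex optimization; Hard thresholding; Exact recovery.

\section{Introduction}
We study the recovery of a matrix $L^\star\in\mathbb R^{n\times n}$ of rank $r$ from
\begin{equation}\label{eq:model}
Y=L^\star+S^\star+N,
\end{equation}
where $S^\star$ is sparse and $N$ is dense noise. A standard nonconvex model for this robust principal component analysis (RPCA) problem is
\begin{equation}\label{eq:rpca}
\min_{L,S}\ \tfrac12\|Y-L-S\|_F^2+\lambda\|S\|_0
\quad\text{subject to}\quad\operatorname{rank}L\le r.
\end{equation}
The objective is a quadratic plus a nonconvex term whose proximal mapping consists of hard thresholding and a truncated singular value decomposition (SVD).

The proximal dogleg method of Zhou and Dai \cite{ZD} and its extension SHBB-PDOME by Zhao, Wang, Yuan and Peng \cite{ZWYP} apply to \eqref{eq:rpca}. Their theory concerns convergence to critical points, which does not imply recovery. Indeed, $(L,Y-L)$ is a local minimizer of \eqref{eq:rpca} for every $L$ of rank at most $r$. Nevertheless, the experiments in \cite{ZWYP} accurately recover products of Gaussian factors with $r=0.05n$ when $10\%$ of the entries are corrupted. This raises the question studied here. Can thresholding and rank projection provably recover a matrix of rank proportional to $n$ from a constant fraction of outliers?

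\begin{table}[ht]
\centering\small
\caption{Exact recovery guarantees at bounded condition number, up to constants. Here $\mu\ge1$ is the incoherence parameter; in \cite{CLMW} it also includes joint incoherence.}
\label{tab}
\begin{tabular}{llllll}
\toprule
Method & Subspaces & Rank & Fraction & Positions & Values\\
\midrule
Convex \cite{HKZ} & incoherent & $n/\mu$ & $1/(\mu r)$ & arbitrary & arbitrary\\
Convex \cite{CLMW} & incoherent & $n/(\mu\log^2n)$ & constant & random & signs fixed in advance\\
AltProj \cite{NNSAJ} & incoherent & $n/\mu$ & $1/(\mu r)$ & arbitrary & arbitrary\\
This paper & random & $n$ & constant & random & arbitrary\\
\bottomrule
\end{tabular}
\end{table}

Existing nonconvex theory is far from this regime; see Table~\ref{tab}. Alternating projections \cite{NNSAJ} and factored gradient descent \cite{YPCC} tolerate at most a fraction of order $1/(\mu r)$ in each row and column. At linear rank, this means a bounded number of outliers per row. Even with random positions and signs, the analysis in \cite{CFMY} needs a fraction of order at most $1/(\mu r\log n)$. Recent papers study local optimality of the true matrix in a factored model \cite{GLM} and alternating minimization with an $\ell_0$ penalty \cite{LLSWZ}. For matrix completion without outliers, fast methods with nearly linear dependence on the rank are known \cite{KLLST,CLY}. We know of no earlier exact recovery guarantee for a thresholding method whose outlier fraction does not decay with the rank.

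Convex principal component pursuit does tolerate a constant fraction of random outliers \cite{CLMW}. That guarantee stops short of linear rank and does not allow the signs to depend on the positions. Its stable version \cite{ZLWCM} amplifies $\|N\|_F$ by a factor of order $n$.

Two effects obstruct a direct analysis. First, the iterate can contain a large spurious block all of whose entries have been discarded as outliers. The remaining data then no longer correct that block. Second, the iterate can fit some outliers, which then disappear from the residual. To handle the first effect, we test whether the computed row space is concentrated on the discarded entries of any row. As in \cite{ZD,ZWYP}, a trial step is accepted if it passes a test, and a finite search provides a safeguard. To handle the second, we extend the test to entries that are unusually large in a spectral tail of the current matrix. Our contributions are the following.

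\begin{itemize}
\item We prove global linear convergence of the resulting method to $L^\star$, up to the noise level (Theorem~\ref{thm:main}). The conditions on $L^\star$ are deterministic: spread subspaces and a mild entrywise bound. The outliers lie in a random set, and their values are adversarial. A further sparse set of entries may be missing, at known but adversarial positions. The condition number $\kappa$ enters only through a factor of order $\log\log\min\{\kappa,n\}$.
\item For well-conditioned matrices with random singular vectors, we obtain linear rank, a constant outlier fraction, and error $O(\|N\|_F)$ (Corollary~\ref{cor:haar}). All three orders are optimal.
\item For the data model of \cite{ZWYP}, with bounded outliers and sufficiently small constant proportions, we show that the safeguard is unnecessary. Row and column thresholding with a plain truncated SVD then converges, even when the outlier positions within each row and column are adversarial (Corollary~\ref{cor:plain}).
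\end{itemize}

Section~\ref{sec:pre} collects definitions and tools. Section~\ref{sec:main} presents the algorithm and its analysis. Section~\ref{sec:random} treats random low-rank matrices, and Section~\ref{sec:end} discusses the limits of the results.

\section{Preliminaries}\label{sec:pre}
Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, and $C$ denotes absolute constants that may change from line to line. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$, $\|\cdot\|_*$, $\|\cdot\|_\infty$ for the Frobenius, nuclear and largest-entry norms. Absolute values and maxima of matrices are taken entrywise. The matrix $A_\Gamma$ agrees with $A$ on $\Gamma\subseteq[n]^2$ and is zero elsewhere. The principal submatrix indexed by $J$ is $A[J]$, and $\mathcal P_r(A)$ is a best approximation of rank at most $r$.

The nonzero singular values of $L^\star$ are $\sigma_1\ge\dots\ge\sigma_r$. The orthogonal projectors onto its column and row spaces are $\Pi_U$ and $\Pi_V$. For an upper bound $\kappa\ge\sigma_1/\sigma_r$, put
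\[
\Lambda:=\log_2\log_2\bigl(4\min\{\kappa,n\}\bigr)\ge1 .
\]

\begin{definition}[Sparse sets and spread matrices]
A set $\Gamma\subseteq[n]^2$ is $d$-sparse if it has at most $d$ elements in each row and each column. The matrix $L^\star$ is $(d,\eta)$-spread if $\|\Pi_U[J]\|\le\eta^2$ and $\|\Pi_V[J]\|\le\eta^2$ whenever $|J|\le d$.
\end{definition}

Equivalently, every vector $x$ in either subspace has norm at most $\eta\|x\|$ on any $d$ coordinates. This is a strong form of the spreadness of \cite{GLR} and the regularity of \cite{KLLST}. If $\eta<1$, it forces $d/n\le\eta^2$. Applied to one column or row at a time, it gives
\begin{equation}\label{eq:spread}
\|\Pi_UA\|_F\le\eta\|A\|_F,\qquad \|A\Pi_V\|_F\le\eta\|A\|_F
\qquad\text{if $A$ has $d$-sparse support.}
\end{equation}

\begin{definition}[Tail coherence]
Let $L^\star_{\le t}$ be the part of the SVD of $L^\star$ with singular values at most $t$. The tail coherence is $\zeta:=\sup_{t>0}\|L^\star_{\le t}\|_\infty/t$.
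\end{definition}

If all diagonal entries of $\Pi_U$ and $\Pi_V$ are at most $\mu r/n$, then $\zeta\le\mu r/n$ by the Cauchy--Schwarz inequality.

\begin{lemma}[Standard tools]\label{lem:tools}
Let $\delta_e$ be independent $\{0,1\}$-valued variables, and let $s_e$ be independent uniform signs, independent of them.
\begin{enumerate}
\item[(a)] \textup{\cite[Lemma 6.3, Theorem 4.12]{LT}} If the $\phi_e$ are $1$-Lipschitz with $\phi_e(0)=0$, the $m_e$ are fixed, and $A$ ranges over a bounded set, then
\[
\E\sup_A\sum_e(\delta_e-\E\delta_e)m_e\phi_e(A_e)\le4\,\E\sup_A\Bigl|\sum_es_e\delta_em_eA_e\Bigr|.
\]
\item[(b)] \textup{\cite[Corollary 3.12]{BvH}} Let an $n\times n$ matrix $G$ have independent symmetrically distributed entries bounded by $b$. If their variances sum to at most $v^2$ in each row and column, then $\E\|G\|\le C(v+b\sqrt{\log n})$.
\item[(c)] \textup{\cite[Theorem 6.10]{BLM}} If $f$ is convex and $b$-Lipschitz, then $\Pr(f(\delta)>\E f(\delta)+x)\le e^{-x^2/(2b^2)}$.
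\item[(d)] \textup{(Golden--Thompson \cite{Bh})} For symmetric matrices, $\tr e^{A+B}\le\tr(e^Ae^B)$.
\item[(e)] \textup{\cite[Theorem II.13]{DS}} For a standard Gaussian $p\times r$ matrix $G$, each of the events $\|G\|>\sqrt p+\sqrt r+x$ and, when $p\ge r$, $\sigma_{\min}(G)<\sqrt p-\sqrt r-x$ has probability at most $e^{-x^2/2}$.
\item[(f)] \textup{\cite{LM,Ja}} If $B\succeq0$ and $g$ is a standard Gaussian vector, the mean of $k$ independent copies of $g^\top Bg$ lies in $[\frac12\tr B,2\tr B]$ with probability at least $1-2e^{-k/16}$. A nonnegative polynomial $f$ of degree at most four in Gaussian variables satisfies $\Pr(f>Cx^2\,\E f)\le e^{-x}$ for $x\ge2$.
\end{enumerate}
\end{lemma}

\subsection{Hard Thresholding in a Diagonal Metric}
Fix an integer $d\ge1$. We allow the entries of $Y$ in a known $d$-sparse set $\Omega_0$ to be missing. In a diagonal metric, the proximal mapping of $\|\cdot\|_0$ has a separate threshold for each entry. We use the row and column thresholds of Yi et al.\ \cite{YPCC}.

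Given $L$, let $R=(Y-L)_{\Omega_0^c}$. Let $a_i$ and $b_j$ be the $(d+1)$th largest entries of $|R|$ in row $i$ and column $j$. Define
\[
F(L):=\Omega_0\cup\{(i,j):|R_{ij}|>\max\{a_i,b_j\}\},\qquad
X(L):=Y_{F(L)^c}+L_{F(L)}.
\]
The set $F(L)\setminus\Omega_0$ is $d$-sparse.

\begin{lemma}[Thresholding error]\label{lem:thr}
Suppose that $S^\star$ is supported in a $(d/2)$-sparse set $\Omega$.
\begin{enumerate}
\item[(i)] The matrix $W:=X(L)-L^\star-N$ is supported in $F(L)\cup\Omega$, equals $S^\star$ on $\Omega\setminus F(L)$, and satisfies $\|W\|_F\le\frac52\|L^\star+N-L\|_F$.
\item[(ii)] There is a nonnegative matrix $G$ with $\|G\|_F\le\frac52\|N\|_F$ such that
\[
|S^\star_{ij}|\le|L^\star_{ij}|+\sigma_1\sqrt{2/d}+G_{ij},\qquad(i,j)\in\Omega\setminus F(0).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D=L^\star+N-L$. At least $d/2$ of the $d+1$ largest entries in a row of $|R|$ lie outside $\Omega$, and there $|R_{ij}|\le|D_{ij}|$. The same holds for columns. Hence
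\begin{equation}\label{eq:quant}
a_i^2\le(2/d)\|D_{i\cdot}\|^2,\qquad b_j^2\le(2/d)\|D_{\cdot j}\|^2 .
\end{equation}
Therefore $\|R_{\Omega\setminus F(L)}\|_F^2\le\sum_\Omega(a_i^2+b_j^2)\le2\|D\|_F^2$. Part (i) follows from $W=R_{\Omega\setminus F(L)}-D_{F(L)\cup\Omega}$.

For (ii), use \eqref{eq:quant} with $L=0$ and the bound $|S^\star|\le|Y|+|L^\star|+|N|$. The rows and columns of $L^\star$ have norm at most $\sigma_1$. We may therefore take $G_{ij}=|N_{ij}|+\sqrt{2/d}\max\{\|N_{i\cdot}\|,\|N_{\cdot j}\|\}$ on $\Omega$ and zero elsewhere. Its norm is at most $(1+\sqrt2)\|N\|_F$.
\end{proof}

\subsection{Spectral Tails}
For $\theta\in2^{\mathbb Z}$ and $x\ge0$, let $f_\theta(x)=\min\{x,(2\theta-x)_+\}$. The spectral tail $T_\theta(A)$ is obtained by applying $f_\theta$ to the singular values of $A$. It keeps those below $\theta$ and removes those above $2\theta$. Part (iii) below combines the usual Lipschitz bound for matrix functions \cite{Bh} with the dyadic argument of Rademacher and Menshov.

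\begin{lemma}[Properties of spectral tails]\label{lem:tail}
Let $A,A'\in\mathbb R^{n\times n}$.
\begin{enumerate}
\item[(i)] Every row satisfies $\sum_{\theta\in2^{\mathbb Z}}\theta^{-2}\|T_\theta(A)_{i\cdot}\|^2\le4/3$, and so does every column.
\item[(ii)] $\|T_\theta(L^\star)\|_\infty\le2\zeta\theta$.
\item[(iii)] If $\theta_0<\dots<\theta_q$ are consecutive powers of two, then
\[
\Bigl\|\max_{0\le j\le q}|T_{\theta_j}(A)-T_{\theta_j}(A')|\Bigr\|_F
\le\bigl(1+3\lceil\log_2(q+1)\rceil\bigr)\|A-A'\|_F .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(i).} For $\sigma>0$, let $x\in(1,2]$ be the ratio of $\sigma$ to a power of two. Then $\sum_\theta\theta^{-2}f_\theta(\sigma)^2=(2-x)^2+x^2/3\le4/3$. The squared $i$th coordinates of the singular vectors sum to at most one, which gives the claim.

\emph{(ii).} The ratio $f_\theta(x)/x$ decreases continuously from one to zero on $[\theta,2\theta]$. Thus $T_\theta(L^\star)$ is an average of matrices $L^\star_{\le t}$ with $t\in[\theta,2\theta]$.

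\emph{(iii).} Suppose that odd functions $g_l$ satisfy $\sum_l(g_l(x)-g_l(y))^2\le b^2(x-y)^2$. Acting on singular values, they then satisfy
\begin{equation}\label{eq:lip}
\sum_l\|g_l(A)-g_l(A')\|_F^2\le b^2\|A-A'\|_F^2 .
\end{equation}
To see this, let $(x_a,p_a)$ and $(y_{a'},p'_{a'})$ be orthonormal eigenpairs of the symmetric dilations $\bigl(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\bigr)$ and $\bigl(\begin{smallmatrix}0&A'\\A'^\top&0\end{smallmatrix}\bigr)$. For every odd $g$, including the identity,
\[
2\|g(A)-g(A')\|_F^2=\sum_{a,a'}(g(x_a)-g(y_{a'}))^2\ip{p_a}{p'_{a'}}^2 .
\]

Extend $f_\theta$ as an odd function. For $i<j$, the difference $f_{\theta_j}-f_{\theta_i}$ is $2$-Lipschitz. It vanishes unless $|x|$ or $|x|/2$ lies in $[\theta_i,\theta_j)$. For a family of disjoint index intervals $[i,j)$, the squared derivatives therefore sum to at most $8$ almost everywhere. So \eqref{eq:lip} holds for such a family with $b=3$.

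Each interval $[0,j)$ with $j\le q$ is a disjoint union of dyadic intervals, with at most one of each of $\lceil\log_2(q+1)\rceil$ lengths. For each length, bound the entrywise maximum over intervals by the square root of the sum of squares, and apply \eqref{eq:lip}. The remaining term $f_{\theta_0}$ is $1$-Lipschitz.
\end{proof}

\section{Main Results}\label{sec:main}
\subsection{Algorithm Description}
For a matrix $X$, define
\[
\mathcal F:=\{P:0\preceq P\preceq I,\ \tr P=r\},\qquad
\ell(P):=\tr\bigl(X(I-P)X^\top\bigr).
\]
The truncated SVD of $X$ is $XP$, where the projector $P$ minimizes $\ell$. We want a matrix $P\in\mathcal F$ that has small loss and is spread, as $\Pi_V$ is. Spreadness involves exponentially many sets, but the analysis needs only $n$ of them, one for each row. These sets are computed from the data. We enforce the corresponding constraints by matrix multiplicative weights \cite{AK}, a technique also used for outlier filtering in \cite{DHL}.

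Set $\xi=1/40$ and $t_{\max}=\lceil2(1+2\log n)/\xi^2\rceil$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1.} Opportunistic rank projection with hard thresholding.
\smallskip\hrule\smallskip
\noindent\textbf{Input:} the entries of $Y$ outside $\Omega_0$, the rank $r$, the integer $d$, and $\varepsilon_0>0$.
Set $L^0=0$. For $k=0,1,\dots$, put $\varepsilon_k=2^{-k}\varepsilon_0$ and perform the following steps.
\begin{enumerate}
\item \emph{Thresholding.} Set $X^k=X(L^k)$.
\item \emph{Test sets.} Let $\Theta_k=\{\theta\in2^{\mathbb Z}:\varepsilon_k/(2n)<\theta<2\varepsilon_k\}$ and
\[
H^k=\{(i,j):|T_\theta(X^k)_{ij}|>\theta/\sqrt d\ \text{ for some }\theta\in\Theta_k\}.
\]
Set $\Gamma^k=F(0)\cup F(L^k)\cup H^k$ and $J_i=\{j:(i,j)\in\Gamma^k\}$. Ignore empty sets $J_i$.
\item \emph{Finite search.} Set $\lambda_k=128\varepsilon_k^2/\xi^2$ and $K_0=0$. For $t=1,\dots,t_{\max}$, let $P_t$ be the projector onto $r$ leading eigenvectors of $(X^k)^\top X^k-\lambda_kK_{t-1}$. Put $M_t=P_1+\dots+P_t$ and $P=M_t/t$. Leave the search if
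\begin{equation}\label{eq:test}
\|P[J_i]\|\le\xi^2\quad\text{for all }i .
\end{equation}
Otherwise set
\[
\Phi_t=\sum_i\tr\exp(M_t[J_i]),\qquad K_t=\Phi_t^{-1}\sum_i\exp(M_t[J_i]),
\]
where the $i$th exponential is placed on $J_i\times J_i$ and padded with zeros.
\item \emph{Update.} Set $L^{k+1}=\mathcal P_r(X^kP)$.
\end{enumerate}
\hrule\medskip

If the first trial is accepted, then $L^{k+1}=\mathcal P_r(X(L^k))$. We call this a \emph{plain step}. By Lemma~\ref{lem:tail}(i), $H^k$ has at most $4d/3$ elements per row. Hence $|J_i|\le5d$.

\subsection{Convergence Analysis}
Below, $c>0$ is a sufficiently small absolute constant. The constants $C$ do not depend on $c$.

\begin{assumption}[Low-rank matrix]\label{ass:L}
The matrix $L^\star$ is fixed, has rank $r$, and is $(5d,\eta)$-spread, where
\[
\eta\le c/\Lambda,\qquad d\ge c^{-1}\log n,\qquad\zeta\le c/\sqrt{\log n}.
\]
\end{assumption}

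\begin{assumption}[Outlier positions]\label{ass:S}
The matrix $S^\star$ is supported in a set $\Omega$ that contains each position independently with probability $\rho\le cd/n$.
\end{assumption}

Since $d/n\le\eta^2$, these assumptions give $\rho\Lambda^2\le c$. Define the deterministic weights
\[
m_{ij}:=d^{-1/2}+\sup_{\theta\in2^{\mathbb Z}}\theta^{-1}|T_\theta(L^\star)_{ij}| .
\]
By Lemma~\ref{lem:tail}, the rows and columns of $m$ have norm at most $3\sqrt{n/d}$, and
\begin{equation}\label{eq:m}
n^{-1/2}\le m_{ij}\le\bar m:=3\sqrt{c/\log n}\le1 .
\end{equation}
The randomness of $\Omega$ is used only in the next lemma.

\begin{lemma}[Uniform sampling inequality]\label{lem:rand}
Under Assumptions~\ref{ass:L} and~\ref{ass:S}, there is $\beta\le C\sqrt c$ such that the following holds with probability at least $1-n^{-4}$. The set $\Omega$ is $(d/2)$-sparse, and for all matrices $A$ and all $t\ge0$,
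\begin{equation}\label{eq:samp}
\sum_{(i,j)\in\Omega}m_{ij}(|A_{ij}|-tm_{ij})_+
\le\rho\sum_{i,j}m_{ij}(|A_{ij}|-tm_{ij})_++\beta\|A\|_* .
\end{equation}
On this event, if $B$ is supported in $\Omega$ and $|B_{ij}|\le b\,m_{ij}$, then for all $A$,
\begin{equation}\label{eq:bounded}
\ip BA\le\sqrt\rho\,\|B\|_F\|A\|_F+\beta b\|A\|_* .
\end{equation}
\end{lemma}

\begin{proof}
A given row or column contains more than $d/2$ elements of $\Omega$ with probability at most $(2e\rho n/d)^{d/2}\le e^{-d/2}$. So $\Omega$ is $(d/2)$-sparse with probability at least $1-n^{-5}$.

Let $\delta_{ij}$ be the indicator of $\Omega$, and put
\[
Q_t=\sup_{\|A\|_*\le1}\sum_{i,j}(\delta_{ij}-\rho)m_{ij}(|A_{ij}|-tm_{ij})_+ .
\]
Lemma~\ref{lem:tools}(a) and (b) give
\[
\E Q_t\le4\,\E\|(s_{ij}\delta_{ij}m_{ij})\|\le C\bigl(\sqrt{\rho n/d}+\bar m\sqrt{\log n}\bigr)\le C\sqrt c .
\]
As a function of $\delta$, $Q_t$ is convex and $\bar m$-Lipschitz. By Lemma~\ref{lem:tools}(c), it exceeds its mean by more than $4\bar m\sqrt{\log n}$ with probability at most $n^{-8}$. By \eqref{eq:m}, $Q_t=0$ for $t\ge\sqrt n$, and $|Q_t-Q_{t'}|\le n^2\bar m|t-t'|$. Take a union bound over at most $n^3$ points of spacing $n^{-2}$. It gives $\sup_tQ_t\le C\sqrt c$ with probability at least $1-n^{-5}$. Rescaling $A$ and $t$ together proves \eqref{eq:samp}.

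For the last claim, fix $y>0$. Each entry satisfies
\[
|B_{ij}A_{ij}|-\frac{B_{ij}^2}{2y}
=\int_0^{|B_{ij}|}\Bigl(|A_{ij}|-\frac xy\Bigr)dx
\le\int_0^bm_{ij}\Bigl(|A_{ij}|-\frac zy\,m_{ij}\Bigr)_+dz .
\]
Sum over $\Omega$ and apply \eqref{eq:samp} with $t=z/y$. The last integral is at most $yA_{ij}^2/2$, so
\[
\ip BA\le\frac{\|B\|_F^2}{2y}+\frac{\rho y}2\|A\|_F^2+\beta b\|A\|_* .
\]
Taking the infimum over $y$ proves \eqref{eq:bounded}.
\end{proof}

\begin{lemma}[Termination of the search]\label{lem:search}
Suppose that Assumption~\ref{ass:L} holds and $\|X^k-L^\star\|_F\le\varepsilon_k$. Then Step~3 returns a matrix $P\in\mathcal F$ that satisfies \eqref{eq:test} and
\[
\ell(P)\le\ell(\Pi_V)+\lambda_k\eta^2 .
\]
These properties also hold for the average of all $t_{\max}$ trials if each $K_t$, $t\ge1$, is replaced by a matrix $\widehat K_t$ of the following kind. It has trace one, it is a sum of positive semidefinite matrices supported on the sets $J_i\times J_i$, and
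\begin{equation}\label{eq:approx}
\ip{K_t}{P'}\le8\ip{\widehat K_t}{P'}+\xi^2/8\quad\text{for all }0\preceq P'\preceq I .
\end{equation}
\end{lemma}

\begin{proof}
The choice $\widehat K_t=K_t$ is allowed, so we treat both cases together, with $\widehat K_0=0$. Since $|J_i|\le5d$, spreadness gives $\ip{\widehat K_t}{\Pi_V}\le\eta^2$. The projector $P_{t+1}$ minimizes $\ell+\lambda_k\ip{\widehat K_t}{\cdot}$ over projectors of rank $r$. Comparison with $\Pi_V$ yields
\[
\ell(P_{t+1})+\lambda_k\ip{\widehat K_t}{P_{t+1}}\le\ell(\Pi_V)+\lambda_k\eta^2 .
\]
Both terms on the left are nonnegative. This proves the loss bound for every trial, and hence for every average. Moreover, $\ell(\Pi_V)\le\varepsilon_k^2$, so $\ip{\widehat K_t}{P_{t+1}}\le\xi^2/128+\eta^2\le\xi^2/64$. By \eqref{eq:approx}, $\ip{K_t}{P_{t+1}}\le\xi^2/4$.

We have $e^A\preceq I+2A$ for $0\preceq A\preceq I$. Lemma~\ref{lem:tools}(d) therefore gives
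\[
\Phi_{t+1}\le\Phi_t\bigl(1+2\ip{K_t}{P_{t+1}}\bigr)\le e^{\xi^2/2}\Phi_t,\qquad t\ge1 .
\]
Since $\Phi_1\le en^2$, we obtain $\|M_t[J_i]\|\le\log\Phi_t\le1+2\log n+t\xi^2/2$. Thus \eqref{eq:test} holds at $t=t_{\max}$ if the search has not ended earlier.
\end{proof}

The third inequality in the next lemma is the curvature bound for $\mathcal F$ used in sparse PCA \cite{VCLR}.

\begin{lemma}[Error of an approximate projection]\label{lem:proj}
Let $X=L^\star+Z$ and $P\in\mathcal F$, with $\ell(P)\le\ell(\Pi_V)+\gamma^2$ and $\gamma\ge0$. Put $u=\|L^\star(I-P)^{1/2}\|_F$ and $v=\|ZP^{1/2}\|_F$. Then
\[
u\le2\|\Pi_UZ\|_F+v+\gamma,\qquad
\|XP-L^\star\|_F\le u+v,\qquad
\|P-\Pi_V\|_F\le\sqrt2\,u/\sigma_r .
\]
\end{lemma}

\begin{proof}
We have $\ell(\Pi_V)\le\|Z\|_F^2$ and
\[
\ell(P)=u^2+2\ip{L^\star(I-P)}{\Pi_UZ}+\|Z\|_F^2-v^2 .
\]
Hence $u^2\le2u\|\Pi_UZ\|_F+v^2+\gamma^2$, which implies the first bound. The second follows from $XP-L^\star=ZP-L^\star(I-P)$. Finally, $\tr P^2\le r$ and $L^{\star\top}L^\star\succeq\sigma_r^2\Pi_V$ give $\|P-\Pi_V\|_F^2\le2\ip{I-P}{\Pi_V}\le2u^2/\sigma_r^2$.
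\end{proof}

\subsection{Contraction and Exact Recovery}
Work on the event of Lemma~\ref{lem:rand}. Fix an iteration, write $\varepsilon=\varepsilon_k$, $X=X^k$, $\Gamma=\Gamma^k$, and suppose that
\begin{equation}\label{eq:ind}
\|L^k-L^\star\|_F\le\varepsilon/4,\qquad\|N\|_F\le c\varepsilon/\Lambda .
\end{equation}
Let $Z=X-L^\star=W+N$, with $W$ as in Lemma~\ref{lem:thr}. The support of $W$ is $3d$-sparse. That lemma and \eqref{eq:spread} give
\begin{equation}\label{eq:Z}
\|W\|_F\le\varepsilon,\qquad\|Z\|_F\le\varepsilon,\qquad
\max\{\|\Pi_UZ\|_F,\|Z\Pi_V\|_F\}\le2c\varepsilon/\Lambda .
\end{equation}
The test \eqref{eq:test} controls $W_\Gamma$. The rest of $W$ is $S^\star_{\Omega\setminus\Gamma}$, which consists of the outliers that no test set contains. The next lemma is the main step. Up to a small error, it bounds these outliers entrywise at the scale of the \emph{smallest} singular value of $L^\star$.

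\begin{lemma}[Undetected outliers]\label{lem:hidden}
Under \eqref{eq:ind}, we can write $W-W_\Gamma=W_1+W_2$, where $W_1$ is supported in $\Omega$ and
\[
\|W_1\|_F\le\varepsilon,\qquad
|(W_1)_{ij}|\le4\max\{\sigma_r,\varepsilon/n\}\,m_{ij},\qquad
\|W_2\|_F\le Cc^{1/4}\varepsilon .
\]
\end{lemma}

\begin{proof}
\emph{Choice of scales.} Let $\theta_-$ be the largest element of $\Theta_k$ that is at most $\sigma_r$, or $\min\Theta_k$ if there is none. Let $\theta_+$ be the smallest element that is at least $\sigma_1$, or $\max\Theta_k$ if there is none. Then
\[
\theta_-\le\max\{\sigma_r,\varepsilon/n\},\qquad
\theta_+\ge\min\{\sigma_1,\varepsilon\},\qquad
1\le\theta_+/\theta_-\le4\min\{\kappa,n\}.
\]
For the bound by $4\kappa$, note that $\theta_-<\theta_+$ implies $2\theta_->\sigma_r$ and $\theta_+/2<\sigma_1$. In this proof, $\theta$ ranges over the powers of two in $[\theta_-,\theta_+]$. There are $q+1$ of them, with $q\le2^\Lambda$. The constant in Lemma~\ref{lem:tail}(iii) is thus at most $7\Lambda$.

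\emph{An entrywise bound.} Put $E=(I-\Pi_U)Z(I-\Pi_V)$. By \eqref{eq:Z}, $\|E\|_F\le\varepsilon$ and $\|Z-E\|_F\le4c\varepsilon/\Lambda$. The matrices $L^\star$ and $E$ have orthogonal row spaces and orthogonal column spaces, so
\[
T_\theta(L^\star+E)=T_\theta(L^\star)+T_\theta(E).
\]
Define $B_\theta=E-T_\theta(E)$ and $D_\theta=T_\theta(X)-T_\theta(L^\star+E)$. For every $\theta$,
\begin{equation}\label{eq:dec}
W=B_\theta+T_\theta(X)-T_\theta(L^\star)-D_\theta+(Z-E)-N .
\end{equation}
With $G$ from Lemma~\ref{lem:thr}(ii), set
\[
G'=G+|N|+|Z-E|+\max_\theta|D_\theta|,\qquad B=\max_\theta|B_\theta| .
\]
Apply Lemma~\ref{lem:tail}(iii) to the pairs $(X,L^\star+E)$ and $(E,0)$. This gives
\[
\|G'\|_F\le36c\varepsilon,\qquad\|B\|_F\le8\Lambda\varepsilon .
\]

Fix $(i,j)\in\Omega\setminus\Gamma$ and put $w_{ij}=(|W_{ij}|-G'_{ij})_+$. Since $(i,j)\notin H^k$, we have $|T_\theta(X)_{ij}|\le\theta/\sqrt d$. Then \eqref{eq:dec} gives
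\begin{equation}\label{eq:w}
w_{ij}\le|(B_\theta)_{ij}|+\theta m_{ij}\quad\text{for every }\theta .
\end{equation}
We also have
\begin{equation}\label{eq:top}
w_{ij}\le2\theta_+m_{ij}.
\end{equation}
If $\theta_+\ge\varepsilon$, this follows from \eqref{eq:w} because $B_{\theta_+}=0$. Otherwise $\theta_+\ge\sigma_1$ and $T_{\theta_+}(L^\star)=L^\star$. It then follows from Lemma~\ref{lem:thr}(ii), because $(i,j)\notin F(0)$ and $W_{ij}=S^\star_{ij}$.

\emph{Summation over scales.} Let $\mathcal I$ be the set of $(i,j)\in\Omega\setminus\Gamma$ with $w_{ij}>4\theta_-m_{ij}$. By \eqref{eq:top}, each such position has a scale $\theta$ with $4\theta m_{ij}<w_{ij}\le8\theta m_{ij}$. At that scale, \eqref{eq:w} gives $|(B_\theta)_{ij}|-\theta m_{ij}\ge w_{ij}/2$. Hence
\[
w_{ij}^2\le16\,\theta m_{ij}\bigl(|(B_\theta)_{ij}|-\theta m_{ij}\bigr)_+ .
\]
Apply \eqref{eq:samp} with $A=B_\theta$ and $t=\theta$, multiply by $\theta$, and sum:
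\[
\frac1{16}\sum_{\mathcal I}w_{ij}^2
\le\rho\sum_{i,j}\sum_\theta\theta m_{ij}(B_{ij}-\theta m_{ij})_+
+\beta\sum_\theta\theta\|B_\theta\|_* .
\]
The powers of two below any $x>0$ sum to at most $2x$. The inner sum in the first term is therefore at most $2B_{ij}^2$. Similarly, $\|B_\theta\|_*$ is at most the sum of the singular values of $E$ that exceed $\theta$, so $\sum_\theta\theta\|B_\theta\|_*\le2\|E\|_F^2$. We conclude that
\[
\sum_{\mathcal I}w_{ij}^2\le16(128\rho\Lambda^2+2\beta)\varepsilon^2\le C\sqrt c\,\varepsilon^2 .
\]

Finally, obtain $W_1$ by clipping each entry of $W-W_\Gamma$ to $[-4\theta_-m_{ij},4\theta_-m_{ij}]$. The remainder satisfies $|W_2|\le G'+w_{\mathcal I}$, which proves the lemma.
\end{proof}

\begin{theorem}[Global linear convergence and stable recovery]\label{thm:main}
There is an absolute constant $c>0$ with the following property. Under Assumptions~\ref{ass:L} and~\ref{ass:S}, with probability at least $1-n^{-4}$ over $\Omega$, the statements below hold simultaneously for all $S^\star$ supported in $\Omega$, all $N$, all $d$-sparse sets $\Omega_0$, and all $\varepsilon_0\ge4\|L^\star\|_F$.
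\begin{enumerate}
\item[(i)] The iterates of Algorithm~1 satisfy
\[
\|L^k-L^\star\|_F\le2^{-k-2}\varepsilon_0
\]
for every $k$ with $\Lambda\|N\|_F\le c\varepsilon_k$. In particular, $L^k\to L^\star$ if $N=0$.
\item[(ii)] Suppose that $\|N\|_F\le\nu$ and $0<\nu\le c\varepsilon_0/\Lambda$. At the last index $k$ with $\Lambda\nu\le c\varepsilon_k$,
\[
\|L^k-L^\star\|_F\le\Lambda\nu/(2c).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The event of Lemma~\ref{lem:rand} depends only on $\Omega$, $L^\star$ and $d$. The bound in (i) holds at $k=0$. Since $\varepsilon_k$ decreases, it suffices to show that \eqref{eq:ind} implies $\|L^{k+1}-L^\star\|_F\le\varepsilon/8$.

By \eqref{eq:Z}, Lemma~\ref{lem:search} applies. We can therefore use Lemma~\ref{lem:proj} with $\gamma=\eta\sqrt{\lambda_k}\le Cc\varepsilon$. Since $v\le\varepsilon$, it gives
\begin{equation}\label{eq:u}
u\le v+Cc\varepsilon\le2\varepsilon,\qquad\|P-\Pi_V\|_F\le3\varepsilon/\sigma_r .
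\end{equation}
We now improve the bound on $v$ using $Z=N+W_\Gamma+W_1+W_2$. Row $i$ of $W_\Gamma$ is supported in $J_i$, so \eqref{eq:test} yields
\[
\|W_\Gamma P^{1/2}\|_F\le\xi\varepsilon .
\]
If $\sigma_r\le\varepsilon/n$, then Lemma~\ref{lem:hidden} and \eqref{eq:m} give $\|W_1\|_F\le4\bar m\varepsilon\le C\sqrt c\,\varepsilon$. Otherwise $|(W_1)_{ij}|\le4\sigma_rm_{ij}$. In that case put $A=W_1(P-\Pi_V)$. We have $\|A\|_F\le\varepsilon$ because $\|P-\Pi_V\|\le1$, and
\[
\|A\|_*\le\|W_1\|_F\|P-\Pi_V\|_F\le3\varepsilon^2/\sigma_r .
\]
By \eqref{eq:spread} and \eqref{eq:bounded},
\[
\|W_1P^{1/2}\|_F^2=\|W_1\Pi_V\|_F^2+\ip{W_1}A\le(\eta^2+\sqrt\rho+12\beta)\varepsilon^2\le C\sqrt c\,\varepsilon^2 .
\]
In both cases, $v\le(\xi+Cc^{1/4})\varepsilon$. Since $L^\star$ has rank $r$, applying $\mathcal P_r$ at most doubles the distance to it. Hence
\[
\|L^{k+1}-L^\star\|_F\le2(u+v)\le\bigl(\tfrac1{10}+Cc^{1/4}\bigr)\varepsilon\le\varepsilon/8
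\]
for small $c$. This proves (i). At the index in (ii), $\varepsilon_k<2\Lambda\nu/c$, so (ii) follows.
\end{proof}

\begin{remark}
The noise bound is optimal up to a factor $O(\Lambda)$. The pairs $(L^\star,N)=(L,tL)$ and $((1+t)L,0)$ produce the same data. Any estimator therefore has error at least $\|tL\|_F/2$ on one of them.
\end{remark}

\subsection{Plain Steps and Cost per Iteration}
\begin{proposition}[When the safeguard is unnecessary]\label{prop:plain}
\leavevmode
\begin{enumerate}
\item[(i)] In Theorem~\ref{thm:main}(i), every iteration with $\varepsilon_k\le\sigma_r/240$ is a plain step.
\item[(ii)] Independently of Assumptions~\ref{ass:L} and~\ref{ass:S}, suppose that $N=0$, $\Omega_0=\emptyset$, and $L^\star$ is $(5d,1/200)$-spread. Let $S^\star$ have any $(d/2)$-sparse support and satisfy $\|S^\star\|_F\le\sigma_r/200$. Then the iteration
\begin{equation}\label{eq:plain}
L^0=\mathcal P_r(Y),\qquad L^{k+1}=\mathcal P_r(X(L^k))
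\end{equation}
satisfies $\|L^k-L^\star\|_F\le2^{1-k}\|S^\star\|_F$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $P$ be the projector onto $r$ leading right singular vectors of $X=L^\star+Z$. Then $u\le\|X(I-P)\|_F+\|Z\|_F\le2\|Z\|_F$. By Lemma~\ref{lem:proj}, every vector $z$ with at most $5d$ nonzero entries satisfies
\begin{equation}\label{eq:local}
\|Pz\|\le(\eta+3\|Z\|_F/\sigma_r)\|z\| .
\end{equation}
In (i), this factor is at most $1/80+1/80=\xi$, so the first trial passes \eqref{eq:test}.

In (ii), $\|L^0-L^\star\|_F\le2\|S^\star\|_F\le\sigma_r/100$. Suppose that $e:=\|L^k-L^\star\|_F\le\sigma_r/100$. By Lemma~\ref{lem:thr}, $Z$ has $5d$-sparse support and $\|Z\|_F\le\frac52e\le\sigma_r/40$. Applying \eqref{eq:local} to its rows gives $v\le0.08\|Z\|_F$. Lemma~\ref{lem:proj} with $\gamma=0$ gives $u\le0.09\|Z\|_F$. The next error is at most $u+v\le e/2$.
\end{proof}

Computing $K_t$ exactly requires $n$ matrix exponentials. Random sampling avoids this cost. We count exact arithmetic operations and Gaussian samples, and charge $O(n^3)$ for an SVD or an eigendecomposition.

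\begin{proposition}[Randomized implementation]\label{prop:cost}
An iteration of Algorithm~1 can be implemented with $O(n^3\log^4n)$ operations. Theorem~\ref{thm:main} then remains valid for the first $k$ iterations on any given input, with an additional failure probability of at most $kn^{-5}$.
\end{proposition}

\begin{proof}
Steps 1, 2 and 4 cost $O(n^3\log n)$. If every $J_i$ is empty, take $P=P_1$. Otherwise run all $t_{\max}$ trials without testing, using the following matrices $\widehat K_t$.

Let $p(x)=\sum_{j=0}^{t_{\max}}(x/2)^j/j!$. Markov's inequality for a Poisson variable gives $\frac12e^{x/2}\le p(x)\le e^{x/2}$ on $[0,t_{\max}]$. Put $A_i=p(M_t[J_i])$, padded with zeros, and
\[
\tau_i=\tr A_i^2,\qquad\tau=\sum_i\tau_i,\qquad\Sigma=\sum_iA_i^2 .
\]
Then $\tau\le\Phi_t$ and $K_t\preceq4\Sigma/\tau$.

By Lemma~\ref{lem:tools}(f), $O(\log n)$ Gaussian vectors for each $i$ give estimates $\hat\tau_i\in[\tau_i/2,2\tau_i]$. Let $h=\lceil C_1n\log^2n\rceil$ for a large absolute constant $C_1$. Set $h_i=\lceil h\hat\tau_i/\sum_j\hat\tau_j\rceil$, so that $h_i\ge h\tau_i/(4\tau)$. With fresh standard Gaussian vectors $g_{il}$, define
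\[
\widehat\Sigma=\sum_i\frac1{h_i}\sum_{l=1}^{h_i}A_ig_{il}g_{il}^\top A_i,\qquad
\widehat K_t=\widehat\Sigma/\tr\widehat\Sigma .
\]
Independence gives $\E\|\widehat\Sigma-\Sigma\|_F^2\le2\sum_i\tau_i^2/h_i\le8\tau^2/h$. By Lemma~\ref{lem:tools}(f), with high probability,
\[
\|\widehat\Sigma-\Sigma\|_*\le\sqrt n\,\|\widehat\Sigma-\Sigma\|_F\le C\tau\sqrt{n/h}\,\log n\le\xi^2\tau/32 .
\]
In particular $\tr\widehat\Sigma\le2\tau$, and \eqref{eq:approx} follows. The constants can be chosen so that all these estimates hold for all trials with probability at least $1-n^{-5}$. Lemma~\ref{lem:search} then applies.

Each trial uses $O(n\log^2n)$ vectors. Applying $M_t[J_i]$ means multiplying by the common matrix $M_t$ and deleting the coordinates outside $J_i$. All vectors can therefore be processed together with $O(t_{\max}\log^2n)$ products of $n\times n$ matrices. There are $t_{\max}=O(\log n)$ trials.
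\end{proof}

\section{Application to Random Low-Rank Matrices}\label{sec:random}
We now verify Assumption~\ref{ass:L} at linear rank. The second case below is the low-rank model used in the experiments of \cite{ZWYP}.

\begin{corollary}[Arbitrary outlier values]\label{cor:haar}
There are absolute constants $a,c_1>0$ such that the following holds for all sufficiently large $n$. Suppose that either
\begin{enumerate}
\item[(i)] $L^\star=U\operatorname{diag}(\sigma_1,\dots,\sigma_r)V^\top$, where the singular values are fixed and $U,V$ are independent uniformly random $n\times r$ matrices with orthonormal columns; or
\item[(ii)] $L^\star=AB^\top$, where $A,B$ are independent standard Gaussian $n\times r$ matrices. In this case take $\kappa=4$, so that $\Lambda=2$.
\end{enumerate}
Let $\Omega$ be independent of $L^\star$ and contain each position independently with probability $\rho$. If
\[
r\le c_1n/\Lambda^2,\qquad\rho\le c_1/\Lambda^3,\qquad d=\lceil an/\Lambda^3\rceil,
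\]
then the conclusions of Theorem~\ref{thm:main} hold with probability at least $1-n^{-3}$.
\end{corollary}

\begin{proof}
In both cases, each subspace is distributed as the range of a standard Gaussian $n\times r$ matrix $G$. We may assume $r\le n/100$. By Lemma~\ref{lem:tools}(e), the singular values of $G$ lie in $[0.7\sqrt n,1.3\sqrt n]$ with probability at least $1-2e^{-n/50}$. Apply the same lemma to every submatrix with $5d$ rows, taking $x^2=12d\log(en/d)$. There are at most $\exp(5d\log(en/d))$ such submatrices. Thus, with probability at least $1-2e^{-d}-4e^{-n/50}$, the matrix $L^\star$ is $(5d,\eta)$-spread with
\begin{equation}\label{eq:eta}
\eta^2\le C\,\frac{r+d\log(en/d)}n .
\end{equation}
For large $n$, this is at most $C(c_1+a\log(e/a))/\Lambda^2$. Choose $a$ small and then $c_1\le ca$. This gives $\eta\le c/\Lambda$ and $\rho\le cd/n$. Also $d\ge c^{-1}\log n$ for large $n$.

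In case (i),
\[
\zeta\le\max_{i,j,k}\Bigl|\sum_{l\ge k}(\sigma_l/\sigma_k)U_{il}V_{jl}\Bigr| .
\]
Given $U$, each sum is distributed as the inner product of a vector of norm at most one with a uniform unit vector in $\mathbb R^n$. Its absolute value exceeds $x$ with probability at most $2e^{-nx^2/2}$. Hence $\zeta\le5\sqrt{\log n/n}$ with probability at least $1-2n^{-9}$, and Assumption~\ref{ass:L} holds for large $n$.

In case (ii), the law of $L^\star$ is invariant under left and right multiplication by orthogonal matrices. Given its singular values, it therefore has the law in (i). The bounds on $G$ give $\sigma_r\ge0.49n$ and $\sigma_1/\sigma_r\le4$ with probability at least $1-4e^{-n/50}$. In both cases we condition on $L^\star$ and apply Theorem~\ref{thm:main}.
\end{proof}

The outliers in \cite{ZWYP} equal $\pm1$, and the iteration there starts from $\mathcal P_r(Y)$. For such data, plain steps suffice.

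\begin{corollary}[Bounded outliers at arbitrary positions]\label{cor:plain}
There is an absolute constant $c_2>0$ such that the following holds for all sufficiently large $n$. Let $L^\star=AB^\top$ be as in Corollary~\ref{cor:haar}(ii), with $r\le c_2n$. Let $N=0$, $\Omega_0=\emptyset$ and $d=\lceil2c_2n\rceil$. With probability at least $1-n^{-3}$, iteration \eqref{eq:plain} satisfies
\[
\|L^k-L^\star\|_F\le2^{1-k}\|S^\star\|_F
\]
for every $S^\star$ with $\|S^\star\|_\infty\le1$ and $(c_2n)$-sparse support.
\end{corollary}

\begin{proof}
For small $c_2$, \eqref{eq:eta} gives $\eta\le1/200$. Moreover, $\|S^\star\|_F\le\sqrt{c_2}\,n\le\sigma_r/200$ because $\sigma_r\ge0.49n$. Apply Proposition~\ref{prop:plain}(ii).
\end{proof}

\section{Conclusion}\label{sec:end}
Hard thresholding with a safeguarded rank projection recovers well-conditioned random matrices of linear rank from a constant fraction of randomly located outliers with arbitrary values. The convergence factor and the noise amplification do not depend on the dimension or the rank. The proof uses two facts: spreadness needs to be enforced on only $n$ observable sets, and outliers fitted by the iterate are exposed by its spectral tails.

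The results have several limits. They concern Algorithm~1 and iteration \eqref{eq:plain}, not SHBB-PDOME with its fixed penalty parameter. The constants are small and not optimized, so they do not certify the particular values $r=0.05n$ and $\rho=0.1$ used in \cite{ZWYP}. The rank is assumed known. Spreadness on a constant fraction of the coordinates is stronger than incoherence, which by itself gives only $\eta^2\le5d\mu r/n$ and no improvement over the fraction $1/(\mu r)$. We leave open whether the factor $\Lambda$ can be removed, and whether plain steps suffice for unbounded outliers.

\end{document}
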